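# The Cubic Price of Painless Policy Optimization for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted constrained Markov decision processes (CMDPs) whose action-value functions are close to the span of $d$ known features. Jain et al. (2022) reduce this problem to online linear optimization and obtain an $O(1/\sqrt T)$ rate with little tuning. We determine how fast any reduction of this kind can be at high accuracy: up to logarithmic factors, it takes $d^3$ rounds.

Our main result is the lower bound. Whatever policies are played, and however the rounds are reweighted afterwards, an inverse-polynomial accuracy requires $\Omega(d^3/\log^3 d)$ rounds. The same bound holds for every deterministic CMDP algorithm that is shown one violated constraint per round, together with its exact action-value function.

We match the bound with **Cutting-Plane Politex (CPP)**. It returns a single memoryless policy with optimality gap and constraint violation at most $\varepsilon$ after $O\big(d^3\log^3\frac{d}{(1-\gamma)\varepsilon}\big)$ rounds. CPP has no step-size, needs no Slater condition, and handles any number of constraints.

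## 1 Introduction

Many applications of reinforcement learning ask for a large reward subject to limits on risk or resource use. The CMDP (Altman, 1999) is the standard model for such problems. With many states, it is usually solved by policy optimization: the agent proposes a policy, a critic estimates an action-value function, and the agent updates the policy.

There are two main families of methods. *Primal-only* methods such as CRPO (Xu et al., 2021) improve a violated constraint when there is one, and improve the reward otherwise. *Primal-dual* methods update a policy and Lagrange multipliers (Ding et al., 2020; Tian et al., 2024; Lu et al., 2026). Building on Politex (Abbasi-Yadkori et al., 2019), Jain et al. (2022) gave a generic reduction from CMDPs to online linear optimization. They used coin-betting to remove the step-sizes, and proposed this reduction as a route to "painless", parameter-free policy optimization.

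The limits of that route are not understood. The $1/\sqrt T$ rate is optimal when rounds are averaged uniformly, but an optimizer may keep only its best round. If the optimal policy's state distribution were known, a cutting-plane method on the $d$ expected features would need only $O(d\log(1/\varepsilon))$ rounds. That distribution is unknown, so the reduction must succeed for all distributions at once.

**CONTRIBUTIONS:** *We determine the cost of this requirement up to logarithmic factors.*

**Best-Round Framework:** In Section 3, we replace the average regret by the *best-round regret*, which covers every way of averaging the iterates. Controlling it yields one near-optimal, near-feasible policy (Theorem 3.1).

**A Cubic Lower Bound:** In Section 4.1, we prove that driving this regret below an inverse polynomial in $d$ takes $\Omega(d^3/\log^3d)$ rounds, even with two actions (Theorem 4.1). An unknown state distribution therefore costs a factor of about $d^2$.

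**A Matching Parameter-Free Algorithm:** In Section 4.2, we show that CPP reaches relative regret $\kappa$ in $O(d^3\log^3(d/\kappa))$ rounds (Theorem 4.2).

**Handling Linear Function Approximation:** In Section 5, we transfer both bounds to CMDPs (Corollary 5.2), compare them with earlier guarantees, and describe their scope.

## 2 Problem Formulation

A CMDP has a countable state set $\mathcal S$, a finite action set $\mathcal A$, transitions $\mathcal P$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. The reward $c_0=r$ and the constraint rewards $c_1,\dots,c_K$ take values in $[0,1]$. We write $V_i^\pi$ and $Q_i^\pi$ for the value and action-value functions of $c_i$. We assume that the problem

$$\max_\pi V_0^\pi(\rho)\quad\text{s.t.}\quad V_i^\pi(\rho)\ge b_i\quad(1\le i\le K)$$

has a solution $\pi^*$. The goal is a policy $\pi$ whose optimality gap and constraint violation satisfy

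$$\texttt{OG}:=V_0^{\pi^*}(\rho)-V_0^\pi(\rho)\le\varepsilon,\qquad \texttt{CV}:=\max_{i\ge1}\,[b_i-V_i^\pi(\rho)]_+\le\varepsilon. \tag{1}$$

The agent knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\phi(s,\pi)=\sum_a\pi(a|s)\phi(s,a)$ and $D=\sup_{s,a,a'}\|\phi(s,a)-\phi(s,a')\|<\infty$.

The agent learns about the CMDP through the kind of feedback that drives CRPO. In **round** $t$, it submits a memoryless policy $\pi_t$. It receives an index $i_t$ and a vector $\theta_t$ with $\|\theta_t\|\le B$ and $\|Q_{i_t}^{\pi_t}-\langle\theta_t,\phi\rangle\|_\infty\le\tilde\varepsilon$. The index may be chosen in any way that obeys two rules.

- If $i_t\ge1$, then $V_{i_t}^{\pi_t}(\rho)<b_{i_t}-\varepsilon/2$.
- If $i_t=0$, then $\pi_t$ has $\texttt{CV}\le\varepsilon$, and the agent also receives $\hat V_t$ within $\varepsilon/4$ of $V_0^{\pi_t}(\rho)$.

Section 5 implements this feedback with rollouts.

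## 3 Best-Round Framework

For a distribution $\mu$ on $\mathcal S\times\mathcal A$, the regret of round $t$ is

$$R_t(\mu)=\mathbb E_{(s,a)\sim\mu}\langle\theta_t,\phi(s,a)-\phi(s,\pi_t)\rangle .$$

The *best-round regret* is

$$\mathcal R^\star(T):=\sup_\mu\min_{t\le T}R_t(\mu)=\min_{\alpha\in\Delta_T}\sup_\mu\sum_t\alpha_tR_t(\mu), \tag{2}$$

where the equality is the minimax theorem. The following result is proved in Appendix B.

**Theorem 3.1.** *Suppose $\mathcal R^\star(T)+2\tilde\varepsilon\le(1-\gamma)\varepsilon/2$. Then some round $t\le T$ has $i_t=0$. Among such rounds, the policy with the largest $\hat V_t$ satisfies (1).*

The argument follows the switching analysis of Xu et al. (2021). The primal regret of Jain et al. (2022) is $\sum_tR_t(\mu^*)$, where $\mu^*$ is the occupancy measure of $\pi^*$ and $\theta_t$ is the Lagrangian critic. By (2), every regret bound that holds for all comparators also bounds $\mathcal R^\star(T)$, whatever weights it uses. A lower bound on $\mathcal R^\star(T)$ therefore limits every such instantiation of their framework.

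## 4 Instantiating the framework

As usual in online linear optimization, we now let an adversary choose $\theta_t$ after seeing $\pi_t$. We call this the *regret game*.

### 4.1 Lower bound for the best-round regret

**Theorem 4.1.** *There are absolute constants $C_0,d_0$ such that the following holds for all $d\ge d_0$. There exist a finite state set, two actions, features in $\{-1,0,1\}^d$, and an adversary that plays signed coordinate vectors, such that every learner has*

$$\mathcal R^\star(T)\ge d^{-129}\qquad\text{for all }T\le\frac{d^3}{C_0\ln^3d}.$$

The learner may play arbitrary policies and use unlimited computation. We have not optimized the exponent 129. Some accuracy restriction is necessary, because ordinary no-regret algorithms reach constant accuracy in a dimension-free number of rounds.

The hard instance, analyzed in Appendix A, is a selection problem. A state is an individual with a group, a vector of attributes and a few tags. A policy must select a fixed quota from each group, balance every attribute, and avoid all forbidden tags. The population is almost uniform, but its exact distribution is hidden. Three mechanisms each contribute a factor of about $d$.

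1. **Many policies.** The adversary reveals the attributes one at a time, which forces about $d$ linearly independent policies. The quotas stop the learner from measuring hidden attributes through visible ones.
2. **Many checks.** Each of these policies must balance about $d$ visible attributes. A rank inequality shows that these $d^2$ conditions are nearly independent.
3. **Many restarts.** Forbidding $O(\log d)$ suitable tags erases everything learned about the remaining individuals. This can be repeated about $d/\log^2d$ times.

The adversary is a resisting oracle in the sense of Nemirovski and Yudin (1983). Oracles that name one violated constraint were studied by Bei et al. (2015). We use the trace–Frobenius rank bound (see Alon, 2009), and the erasure argument is inspired by bounds for quantum random access codes (Nayak, 1999).

### 4.2 Controlling the best-round regret

Let $\chi$ clip a number to $[-1,1]$. For $\bar w,v\in\mathbb R^d$ and an invertible matrix $A$, define the memoryless policy $\pi[\bar w,A,v]$ as follows. At each step, draw $\xi\sim\mathcal N(0,I)$. Keep it with probability $(1+\chi(\langle v,\xi\rangle))/2$, and negate it otherwise. Then take an action maximizing $\langle\bar w+A\xi,\phi(s,a)\rangle$, with a fixed rule for ties.

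For small $v$, the expected features of this policy are almost exactly affine in $v$, under every state distribution. CPP runs a cutting-plane method on the $O(d^2)$ coefficients of that affine map. The result tells it how to move and widen the Gaussian.

We use the following form of Vaidya's (1996) theorem. In dimension $n$, a deterministic polynomial-time method makes $N=O(n\log(n/\epsilon_0))$ queries $y_j$. If each is answered by some $z_j\ne0$ with $\langle z_j,y_j\rangle\ge0$, then

$$\{y:\|y\|\le1,\ \langle z_j,y\rangle<0\text{ for all }j\}$$

contains no ball of radius $\epsilon_0$. We apply it to pairs $(x,H)$ of a vector and a symmetric matrix, with the entrywise inner product.

**Algorithm 1: Cutting-Plane Politex.** Run epochs with $L=L_0,2L_0,4L_0,\dots$, where $L_0=5+\ln d$. Start each epoch with $\kappa=e^{-L}$, $\sigma=(6L)^{-1/2}$, $\bar w=0$ and $\Sigma=I$. While $\operatorname{tr}\Sigma\le4d/\kappa^2$, perform the following *phase*.

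1. Factor $\Sigma=AA^\top$, and start Vaidya's method with $\epsilon_0=\kappa^3/8$.
2. At its $j$-th query $(x,H)$, take one of two steps.
   - *Play step.* If $H\succ0$ and $\|H^{-1}x\|\le\sigma$, set $v_j=-H^{-1}x$. Play $\pi[\bar w,A,v_j]$ and receive $\theta$. If $\theta=0$, end the epoch. Otherwise set $e_j=A^{-1}\theta/\|A^{-1}\theta\|$.
   - *Boundary step.* Otherwise, choose $v_j$ with $\|v_j\|=\sigma$ and $\langle v_j,x+Hv_j\rangle\le0$. Set $e_j=-v_j/\sigma$.

   Answer with the $z_j$ defined by $\langle z_j,(x',H')\rangle=\langle e_j,x'+H'v_j\rangle$.
3. Find $\alpha\in\Delta_N$ with $\|\sum_j\alpha_jz_j\|\le\kappa^3$. Let $\beta$ be the total weight of the boundary steps. If $\beta=0$, end the epoch.
4. Summing over boundary steps, let $\bar v=\beta^{-1}\sum\alpha_jv_j$ and $C=\beta^{-1}\sum\alpha_jv_jv_j^\top$. Update
$$\bar w\leftarrow\bar w+A\bar v/6,\qquad\Sigma\leftarrow\Sigma+ACA^\top/36.$$

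These updates are deterministic and use only $d$ and the directions of the vectors $\theta_t$.

**Theorem 4.2.** *For every feature map, every adversary and every $\kappa_0\in(0,1/2]$, CPP has $\mathcal R^\star(T)\le\kappa_0BD$ after $T=O(d^3\log^3(d/\kappa_0))$ rounds. Its updates take $\operatorname{poly}(d,\log(1/\kappa_0))$ arithmetic operations.*

The inner loop adapts the "ellipsoid against hope" (Papadimitriou and Roughgarden, 2008) and its versions for linear deviations (Daskalakis et al., 2025; Zhang et al., 2025). Its weights are accuracy certificates (Nemirovski et al., 2010). Applied directly to policies, such methods depend on the number of states, as does the method of Anagnostides et al. (2025). The outer loop draws on Gaussian smoothing (Abernethy et al., 2014; Lattimore and György, 2023) and space dilation (Shor, 1985).

With two actions, $R_t(\mu)$ is the correlation between a predictor's error and a linear test. The two theorems therefore also show that high-precision multiaccuracy (Kim et al., 2019) against $d$ tests takes $\tilde\Theta(d^3)$ audits, for deterministic learners that see only a violated test and its sign.

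## 5 Putting everything together

**Assumption 5.1 (Linear function approximation).** For every memoryless $\pi$ and every $i$, we have $\inf_\theta\|Q_i^\pi-\langle\theta,\phi\rangle\|_\infty\le\varepsilon_b$.

As in Jain et al. (2022), suppose we are given a Kiefer–Wolfowitz coreset with $O(d^2)$ points. Choose coordinates in which its design matrix is the identity. Then $\|\phi\|\le\sqrt d$, and the weighted least-squares fit to Monte-Carlo returns has norm at most $1/(1-\gamma)$. Hence $BD\le2\sqrt d/(1-\gamma)$. If the Monte-Carlo errors on the coreset are at most $\varepsilon_s$, their Lemma 5.2 gives

$$\tilde\varepsilon\le(1+\sqrt d)\varepsilon_b+\sqrt d\,\varepsilon_s. \tag{3}$$

To choose $i_t$, estimate every $V_i^{\pi_t}(\rho)$ to within $\varepsilon/4$. Report a constraint whose estimate is below $b_i-3\varepsilon/4$, or report $0$ if there is none. This obeys both rules of Section 2.

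### 5.1 Theoretical Guarantee

**Corollary 5.2.**

*(a) Let $d\ge d_0$, $\varepsilon\le d^{-130}$ and $\gamma\in[0,1)$. Every deterministic algorithm that guarantees (1) from the feedback of Section 2 needs $\Omega(d^3/\log^3d)$ rounds. This holds with two actions, $K\le2d$, $BD\le\sqrt d$ and $\tilde\varepsilon=\varepsilon_b=0$.*

*(b) If $\tilde\varepsilon\le(1-\gamma)\varepsilon/8$, CPP returns a memoryless policy satisfying (1) after $O\big(d^3\log^3\big(d+1+\frac{BD}{(1-\gamma)\varepsilon}\big)\big)$ rounds.*

*(c) Under Assumption 5.1, let $16(1+\sqrt d)\varepsilon_b/(1-\gamma)\le\varepsilon\le1/2$. With probability $1-\delta$, CPP achieves (1) after $T=O\big(d^3\log^3\frac d{(1-\gamma)\varepsilon}\big)$ rounds. Each round uses $O\big(\frac{d\log((K+d)T/\delta)}{(1-\gamma)^4\varepsilon^2}\big)$ rollouts from $\rho$ and from each coreset point.*

For comparison, let $\zeta$ be the Slater constant. The bound of Jain et al. (2022) needs $\tilde O(\zeta^{-2}(1-\gamma)^{-6}\varepsilon^{-2})$ iterations and concerns an average of policies. Its optimality gap has an error floor of order $\varepsilon_b\sqrt d/(\zeta(1-\gamma)^2)$. Lu et al. (2026) obtain a single log-linear policy in $\tilde O(\varepsilon^{-3.5})$ iterations, assuming Slater's condition and an approximation error of $O(\varepsilon^4)$.

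Gladin et al. (2023) achieve a linear rate in tabular CMDPs under Slater and ergodicity conditions, with an iteration count proportional to $K/(1-\gamma)$. For unconstrained MDPs, Weisz et al. (2022) use $\tilde O(1/(1-\gamma))$ evaluations, which is fewer than CPP when the horizon is below $d^3$. They also show that the floor $\varepsilon_b\sqrt d/(1-\gamma)$ is essentially unavoidable with polynomially many simulator calls. Part (c) attains this floor with only logarithmic dependence on the horizon in the number of rounds. The rollouts within a round still cost polynomially in the horizon and $1/\varepsilon$.

The lower bounds have a specific scope. Theorem 4.1 holds for every run of a randomized learner, but the CMDP in part (a) is built from the run, so part (a) covers only deterministic algorithms. Neither bound applies to methods that use more information, such as sampled states or evaluations of constraints of their own choosing.

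## 6 Conclusion

At high accuracy, the generic reduction from policy optimization to online linear optimization takes $\tilde\Theta(d^3)$ rounds, and a parameter-free algorithm attains this count. A faster method would need more than regret bounds that hold for all comparators and all linear critics. It remains open whether randomization helps on a fixed CMDP, and whether the Bellman equations permit fewer rounds when there are few constraints.

---

# Supplementary material

**Organization of the Appendix.** Appendix A proves Theorem 4.1. Appendix B proves Theorems 3.1 and 4.2 and Corollary 5.2. Auxiliary notation is local to each proof.

## A Proof of the Lower Bound

Let $k$ be the largest multiple of 8 with $3k+1\le d$. We assume throughout that $k$ is sufficiently large. In this appendix, $\mathbb E$ is the uniform expectation, $\|f\|_1=\mathbb E|f|$, and $\operatorname{dist}$ is distance in this norm. By duality, for every function $f$ and subspace $\mathcal L$ there is a function $\psi$ with

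$$|\psi|\le1,\qquad \mathbb E[\psi g]=0\ \text{ for all }g\in\mathcal L,\qquad \mathbb E[\psi f]=\operatorname{dist}(f,\mathcal L). \tag{4}$$

**Lemma A.1.** *Let $M$ be an $N\times N$ triangular matrix with entries in $[-1,1]$ and $|M_{aa}|\ge\delta>0$. If $M'$ differs from $M$ by at most $\eta$ in each entry, then $M'$ has $\lceil N/2\rceil$ singular values that are at least $\delta^2/N-N\eta$.*

*Proof.* Let $j=\lceil N/2\rceil$. All singular values of $M$ are at most $N$. If the $j$-th largest were below $\delta^2/N$, then $|\det M|<N^{j-1}(\delta^2/N)^{N-j+1}\le\delta^N$, a contradiction. Finally, $\|M-M'\|_{\rm op}\le N\eta$. ∎

### A.1 One stage takes nearly $k^2$ rounds

Let $\Omega=[k]\times\{\pm1\}^k$. Its points consist of a group and an attribute vector $u$, and $\mathbf 1_y$ denotes the indicator of group $y$. For $p:\Omega\to[0,1]$ and $h:\Omega\to\mathbb R$, the *residuals* of $p$ are

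$$\mathbb E[(1+h)p\mathbf 1_y]-\tfrac1{4k}\quad(y\in[k]),\qquad \mathbb E[(1+h)pu_i]\quad(i\in[k]).$$

Set $T_0=\lfloor k^2/(10^4\ln k)\rfloor$.

**Lemma A.2.** *There is an adversary that receives functions $p$ one at a time and answers each by naming a residual and a sign, with the following guarantee. After any $t\le T_0$ rounds, there is an $h$ with $\mathbb Eh=0$ and $|h|\le k^{-6}$ under which every named residual has its named sign and absolute value at least $k^{-127}$.*

*Proof.* Set $\eta_1=k^{-55}$, $\eta_2=k^{-57}$ and $\eta_3=k^{-127}$. The adversary maintains:

- a function $h$, initially $0$;
- a subspace $\mathcal L$, initially the constants;
- for each $y$, a subspace $P_y$ of functions supported on group $y$, initially $\{0\}$;
- a set $X$ of *exposed* attributes, initially $X_0=\{1,\dots,k/4\}$.

A function of the form $p\mathbf 1_y$ has target $1/(4k)$, and one of the form $\bar pu_i$ has target $0$. Define

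$$\operatorname{res}(f)=\mathbb E[(1+h)f]-\text{target},\qquad \operatorname{score}(f)=|\operatorname{res}(f)|+k^{-8}\operatorname{dist}(f,\mathcal L).$$

To *push* $f$, take $\psi$ from (4) and add $\pm k^{-8}\psi$ to $h$. Choose the sign so that $|\operatorname{res}(f)|$ becomes the old score. Then add $f$ to $\mathcal L$. Later pushes do not change $\operatorname{res}(f)$.

On receiving $p$, the adversary takes the following steps, stopping at its first push.

1. If some $y$ has $\operatorname{score}(p\mathbf 1_y)\ge\eta_3$, push $p\mathbf 1_y$.
2. For each $y$ with $\operatorname{dist}(p\mathbf 1_y,P_y)>\eta_2$, add $p\mathbf 1_y$ to $P_y$. Choose $\bar p\in\bigoplus_yP_y$ with $\|p-\bar p\|_1\le k\eta_2$.
3. If some $i\in X$ has $\operatorname{score}(\bar pu_i)\ge\eta_1$, push $\bar pu_i$.
4. Choose $i\notin X$ maximizing $\operatorname{dist}(\bar pu_i,\mathcal L)$. Add it to $X$ and push $\bar pu_i$.

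It names the corresponding residual of $p$, with the sign of the pushed residual.

There is one push per round, so $\dim\mathcal L\le T_0+1$, $\mathbb Eh=0$ and $|h|\le k^{-6}$. All later changes to $h$ are orthogonal to the current $\mathcal L$ and total at most $k^{-6}$ in absolute value. Hence, if $\operatorname{score}(f)<\eta$ at some time, then from that time on

$$\operatorname{dist}(f,\mathcal L)\le k^8\eta,\qquad|\operatorname{res}(f)|\le2k^2\eta. \tag{5}$$

**Claim 1:** $\sum_y\dim P_y\le2T_0+2$.

Otherwise, let $f_1,\dots,f_N$ be the first $N=2T_0+3\le k^2$ functions added in step 2. The groups are disjoint, so each $f_a$ is at distance more than $\eta_2$ from the span of its predecessors. Applying (4) to these spans gives functions $\psi_a$ for which $(\mathbb E[\psi_af_b])_{a,b}$ is triangular, with diagonal at least $\eta_2$.

Each $f_b$ passed step 1, so by (5) it is within $k^8\eta_3$ of $\mathcal L$. Replacing each $f_b$ by its approximation gives a matrix of rank at most $T_0+1$. But $\eta_2^2/N>Nk^8\eta_3$, so Lemma A.1 gives rank at least $T_0+2$, a contradiction.

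**Claim 2:** *If step 4 is reached with $|X|\le k/2$, the chosen $i$ has $\operatorname{dist}(\bar pu_i,\mathcal L)\ge1/k$.*

Let $U=[k]\setminus X$. Let $\hat f=(\hat f_i)_{i\in U}$ consist of best approximations in $\mathcal L$ to the functions $pu_i$. Let $\mathcal L_y$ be the span of the functions pushed in step 1 for group $y$.

Fix a group $y$ and the values $u_X$. On the resulting fiber, every generator of $\mathcal L$ agrees with a function in $\operatorname{span}(\mathbf 1_y)+\mathcal L_y+P_y$. Indeed, the exposed attributes are constant there. So, as $u_U$ varies, $\hat f$ stays in a subspace of $\mathbb R^U$ of dimension at most $1+\dim\mathcal L_y+\dim P_y$.

Let $\Pi$ project onto this subspace. It depends only on $(y,u_X)$, so Claim 1 gives

$$\mathbb E\|\Pi u_U\|^2=\mathbb E\operatorname{tr}\Pi\le1+(3T_0+2)/k\le|U|/256.$$

Since $p$ passed step 1, we have $\mathbb Ep\ge1/5$. Pointwise,

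$$\|pu_U-\hat f\|\ge p\|(I-\Pi)u_U\|\ge p\sqrt{|U|}-\|\Pi u_U\|.$$

Therefore

$$\sum_{i\in U}\operatorname{dist}(pu_i,\mathcal L)\ge\mathbb E\|pu_U-\hat f\|\ge\big(\tfrac15-\tfrac1{16}\big)\sqrt{|U|}\ge2.$$

Some term is at least $2/k$, and replacing $p$ by $\bar p$ loses at most $k\eta_2\le1/k$.

**Claim 3:** *Step 4 is executed fewer than $k/4$ times.*

Suppose it is executed $N=k/4$ times, on inputs $\mathbf p=(p_1,\dots,p_N)$, exposing $i_1,\dots,i_N$. Take $h$ and $\mathcal L$ just after the last of these executions, and let

$$M_{ab}=\mathbb E[(1+h)p_au_{i_b}]\in[-1,1].$$

Claim 2 gives $|M_{aa}|\ge k^{-9}-2k\eta_2\ge k^{-10}$. For $b<a$, the input $p_a$ passed step 3 for $i_b$, so (5) gives $|M_{ab}|\le k^{-52}$. By Lemma A.1, $M$ has $k/8$ singular values that are at least $2k^{-21}$.

The attributes are orthonormal, so Bessel's inequality gives $MM^\top\preceq4\,\mathbb E[\mathbf p\mathbf p^\top]$. Thus $\mathbb E[\mathbf p\mathbf p^\top]$ has $k/8$ eigenvalues that are at least $k^{-42}$. Whitening on their eigenspace gives $q=W\mathbf p\in\mathbb R^{k/8}$ with

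$$\mathbb E[qq^\top]=I,\qquad\|W\|_{\rm op}\le k^{21},\qquad\|q\|\le k^{22}\text{ pointwise}.$$

Let $Z=q\otimes u_{X_0}$, a vector of $k^2/32$ functions, and let $G=\mathbb E[ZZ^\top]$. Then $\operatorname{tr}G=k^2/32$.

Let $(q',u')$ be an independent copy of $(q,u)$. By Hoeffding's inequality, $\langle u_{X_0},u'_{X_0}\rangle^2\le45k\ln k$ except with probability $2k^{-90}$. Also $\mathbb E\langle q,q'\rangle^2=k/8$. Hence

$$\|G\|_F^2=\mathbb E\big[\langle q,q'\rangle^2\langle u_{X_0},u'_{X_0}\rangle^2\big]\le\tfrac{45}8k^2\ln k+2\le6k^2\ln k.$$

Every $p_a$ passed step 3 for every $i\in X_0$, so (5) gives $\operatorname{dist}(p_au_i,\mathcal L)\le2k^{-47}$. Each coordinate of $Z$ is therefore within $k^{-25}$ of $\mathcal L$. Let $\hat Z$ collect these approximations, and put $\hat G=\mathbb E[\hat ZZ^\top]$. This matrix has rank at most $T_0+1$ and differs from $G$ by at most $k^{-3}$ in each entry. It follows that

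$$T_0+1\ge\operatorname{rank}\hat G\ge\frac{(\operatorname{tr}\hat G)^2}{\|\hat G\|_F^2}\ge\frac{(k^2/32-1)^2}{(k\sqrt{6\ln k}+1)^2}\ge\frac{k^2}{7000\ln k}.$$

This contradicts the choice of $T_0$ and proves Claim 3.

By Claim 3, Claim 2 applies whenever step 4 is reached. The residuals of $p$ named in steps 1, 3 and 4 thus keep their signs. Their absolute values are at least $\eta_3$, $\eta_1-2k\eta_2$ and $k^{-9}-2k\eta_2$, respectively. Each of these is at least $k^{-127}$. ∎

### A.2 A few tags erase the past

Let $\ell=\lceil7\cdot10^4\ln k\rceil$ and $\eta=k^{-129}$. The next lemma says that any small change of the distribution can be hidden from earlier measurements by reweighting the individuals who carry one of a few tags.

**Lemma A.3.** *Let $\emptyset\ne\mathcal I\subseteq[k]$, $n\le k^3$ and $F:\Omega\times\mathcal I^\ell\to[-1,1]^n$. There is a set $\mathcal B\subseteq\mathcal I$ with $|\mathcal B|\le200\ln k$ and the following property. For every $g:\Omega\times\mathcal I^\ell\to[-1,1]$, there is a function $\psi$ with*

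$$|\psi|\le k^5,\qquad\|\mathbb E[(g+\psi)F]\|\le\eta,$$

*such that $\psi(\omega,\tau)=0$ whenever the tuple $\tau$ has no entry in $\mathcal B$.*

*Proof.* For $j\in\mathcal I$, let $w_j(\tau)=\frac{|\mathcal I|}\ell\,|\{a:\tau_a=j\}|$. Then $0\le w_j\le k$, and $w_j$ vanishes unless $\tau$ contains $j$.

We build $\mathcal B$ one tag at a time, along with an invertible matrix $A$. Initially $A=\lambda I$, where $\lambda=\eta/(16n)$. Given $A$, define

$$q=A^{-1}F,\quad\Phi=\mathbb E\|q\|,\quad S_j=\mathbb E\Big[w_j\frac{qq^\top}{\|q\|}\Big],\quad M_j=(I+S_j)^{-1},$$

with the convention $0/0=0$. Selecting tag $j$ replaces $A$ by $A(I+S_j)$, and hence $q$ by $M_jq$. Since $0\prec M_j\preceq I$, we always have $\|q\|\le\sqrt n/\lambda\le k^{134}$.

For every vector $v$,

$$A(I+S_j)v=Av+\mathbb E\Big[w_j\frac{\langle q,v\rangle}{\|q\|}F\Big].$$

By induction, after $t$ selections every $v$ satisfies

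$$Av=\lambda v+\mathbb E[\psi F] \tag{6}$$

for some $\psi$ with $|\psi|\le tk\|v\|$ that is supported on tuples meeting $\mathcal B$.

We next show that some selection halves $\Phi$ whenever $\Phi\ge16n$. Let $\bar M$ be the average of $M_j$ over $j\in\mathcal I$. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that independent, centered, symmetric $n\times n$ matrices $Y_1,\dots,Y_\ell$ of norm at most 1 satisfy $\Pr(\lambda_{\max}(\sum_aY_a)\ge x)\le ne^{-x^2/(8\ell)}$. Take $Y_a=\bar M-M_{\tau_a}$ and $x=\ell/8$. Except with probability $nk^{-134}$ over $\tau$,

$$\bar M\preceq\frac1\ell\sum_aM_{\tau_a}+\frac I8=\frac1{|\mathcal I|}\sum_jw_j(\tau)M_j+\frac I8.$$

On the exceptional event we use $\|q\|\le k^{134}$. This gives

$$\mathbb E\frac{q^\top\bar Mq}{\|q\|}\le\frac1{|\mathcal I|}\sum_j\operatorname{tr}(M_jS_j)+\frac\Phi8+n\le2n+\frac\Phi8\le\frac\Phi4.$$

The same bound holds with some $M_j$ in place of $\bar M$. For that $j$, Cauchy–Schwarz gives

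$$\mathbb E\|M_jq\|\le\mathbb E\sqrt{q^\top M_jq}\le\sqrt{\Phi\cdot\Phi/4}=\Phi/2.$$

So $\Phi\le16n$ after at most $134\log_2k\le200\ln k$ selections.

Given $g$, apply (6) to $v=-\mathbb E[gq]$. Then $\|v\|\le16n$ and $Av=-\mathbb E[gF]$. Hence $\|\mathbb E[(g+\psi)F]\|=\lambda\|v\|\le\eta$, and $|\psi|\le3200\,nk\ln k\le k^5$. ∎

### A.3 Proof of Theorem 4.1

**The instance.** The states are $s=(y,u,\tau)\in\Omega\times[k]^\ell$, and the actions are $0$ and $1$. Set

$$\phi(s,0)=0,\qquad\phi(s,1)=\big(e_y,\ u,\ (\mathbf 1\{j\in\tau\})_{j\in[k]}\big).$$

Append one coordinate equal to 1 for both actions, and pad with zeros to dimension $d$. We identify a policy with $p(s)=\pi(1|s)$.

**The adversary.** It keeps a set $J$ of forbidden tags, initially empty. A state is *live* if its tuple avoids $J$. Play is divided into at most $m=\lfloor k/(400\ell\ln k)\rfloor$ stages. Each stage uses a fresh copy of the adversary of Lemma A.2. A policy $p$ is answered as follows.

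- If $\mathbb E[p\,\mathbf 1\{j\in\tau\}]>\eta$ for some $j\in J$, answer with minus the coordinate vector of tag $j$.
- Otherwise, pass $\tilde p(y,u)=\mathbb E_\tau[p(y,u,\tau)\mathbf 1_{\rm live}(\tau)]$ to the copy. If it names feature coordinate $i$ and sign $\varsigma$, answer $\theta=-\varsigma e_i$, and *record* the function $p\,\phi_i(\cdot,1)$.

A stage ends when its copy has answered $T_0$ times. Before the next stage, apply Lemma A.3 with $\mathcal I=[k]\setminus J$. Let $F$ consist of the constant 1 and all recorded functions, restricted to live states. Add the resulting $\mathcal B$ to $J$.

The adversary can answer at least $mT_0=\Omega(k^3/\ln^3k)$ rounds. Throughout, $|J|\le k/(2\ell)$, so at least half of the states are live.

**A consistent distribution.** Stop after any $T\le mT_0$ rounds. Let $\Lambda_n$ be the live set in stage $n$, and let $h_n$ be the function that Lemma A.2 supplies for that stage. We construct weights $w_n$ that equal $1+h_n$ on $\Lambda_n$.

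Start with $w_1=1+h_1$. For $n\ge2$, the function $g=(h_n-h_{n-1})\mathbf 1_{\Lambda_n}$ is bounded by $2k^{-6}$. Rescaling Lemma A.3 gives a function $\psi$ supported on $\Lambda_{n-1}\setminus\Lambda_n$, with $|\psi|\le2/k$. Set

$$w_n=w_{n-1}+g+\psi.$$

This changes $\mathbb E[wf]$ by at most $\eta$ when $f=1$ or $f$ was recorded before stage $n$.

Let $w$ be the last weight function. Each state receives a correction $\psi$ at most once, so $|w-1|\le3/k$. Also $|\mathbb Ew-1|\le k\eta$. Let $\rho$ be proportional to $w$, and write $x(p)=\mathbb E_{s\sim\rho}\,\phi(s,p)$.

**The comparator.** Let $\Lambda$ be the final live set, and define

$$p^*=\frac{\mathbb E[w]\,\mathbf 1_\Lambda}{4\,\mathbb E[\mathbf 1_\Lambda]\,w}.$$

This takes values in $[0,1]$. Since $\Lambda$ depends only on $\tau$, every group coordinate of $x(p^*)$ equals $1/(4k)$. Its attribute coordinates and forbidden-tag coordinates are zero. Let $\mu$ draw $s\sim\rho$ and then an action from $p^*$. Then

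$$R_t(\mu)=\langle\theta_t,x(p^*)-x(p_t)\rangle.$$

If round $t$ was answered with a tag, then $R_t(\mu)\ge\eta/2$, since $\rho$ has density at least $1/2$.

Otherwise, Lemma A.2 gives a residual of the correct sign and size at least $k^{-127}$, computed from $\tilde p_t$ and $h_n$. Three effects separate it from the residual under $\rho$:

- states outside $\Lambda_n$ contribute at most $2k\eta$, because $p_t$ passed the tag test;
- later stages contribute at most $k\eta$;
- normalizing $w$ contributes at most $4k\eta$.

Thus $R_t(\mu)\ge k^{-127}-7k^{-128}\ge\eta/2$ in this case too. Hence $\mathcal R^\star(T)\ge k^{-129}/2\ge d^{-129}$. ∎

## B Remaining Proofs

### B.1 Proof of Theorem 3.1

Let $\mu^*$ be the normalized discounted occupancy measure of $\pi^*$. Choose $t$ with $R_t(\mu^*)\le\mathc R^\star(T)$, and write $i=i_t$. The performance difference lemma (Kakade and Langford, 2002) gives

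$$V_i^{\pi^*}(\rho)-V_i^{\pi_t}(\rho)=\frac{\mathbb E_{\mu^*}[Q_i^{\pi_t}(s,a)-V_i^{\pi_t}(s)]}{1-\gamma}\le\frac{R_t(\mu^*)+2\tilde\varepsilon}{1-\gamma}\le\frac\varepsilon2.$$

Since $\pi^*$ is feasible, this rules out $i\ge1$. So $i=0$ and $\pi_t$ has $\texttt{OG}\le\varepsilon/2$. Selecting by $\hat V$ loses at most another $\varepsilon/2$, and every candidate has $\texttt{CV}\le\varepsilon$. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1.** *Let $g$ be convex and $M$-Lipschitz, and let $f(y)=\mathbb Eg(y+\xi)$ for $\xi\sim\mathcal N(0,I)$. Put $x=\nabla f(0)$ and $H=\nabla^2f(0)\succeq0$. Then*

$$x=\mathbb E\nabla g(\xi),\qquad H=\mathbb E[\nabla g(\xi)\xi^\top],\qquad\|(x,H)\|\le M.$$

*Moreover, for every $p>1$,*

$$f(y)\le f(0)+\langle x,y\rangle+\tfrac12e^{1+p\|y\|^2/2}\,y^\top(H+e^{-p}MI)y.$$

*Proof.* The identities follow from Gaussian integration by parts. The norm bound is Bessel's inequality for $1,\xi_1,\dots,\xi_d$.

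Fix a unit vector $u$, and let $q(y)=u^\top\nabla^2f(y)u\in[0,M]$. The distributional derivative $\partial_u^2g$ is a nonnegative measure $\nu$. Writing $\varphi$ for the Gaussian density,

$$q(y)e^{\|y\|^2/2}=\int e^{\langle y,z\rangle}\varphi(z)\,\nu(dz).$$

Hölder's inequality and $q(py)\le M$ give

$$q(y)\le q(0)^{1-1/p}M^{1/p}e^{p\|y\|^2/2}\le e^{1+p\|y\|^2/2}\big(q(0)+e^{-p}M\big).$$

Taylor's theorem completes the proof. ∎

**The algorithm is well defined.** In a boundary step with $H\succ0$, scale $-H^{-1}x$ down to length $\sigma$. If $H\not\succ0$, choose $v$ of length $\sigma$ with $v^\top Hv\le0$, and choose its sign so that $\langle v,x\rangle\le0$. In both kinds of step, $\langle z_j,(x,H)\rangle\ge0$ and $1\le\|z_j\|\le2$.

Suppose $\operatorname{conv}\{z_j\}$ were farther than $\kappa^3/2$ from the origin. Then some unit vector $y$ would have $\langle z_j,y\rangle<-\kappa^3/2$ for all $j$. The ball of radius $\kappa^3/8$ around $y/2$ would contradict Vaidya's guarantee. So an approximate convex quadratic program finds the weights $\alpha$ in polynomial time.

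**The length of an epoch.** Since $\operatorname{tr}C=\sigma^2$, each update multiplies $\det\Sigma$ by at least $1+1/(216L)$. The loop condition implies $\det\Sigma\le(4/\kappa^2)^d$. Hence there are $O(dL^2)$ phases, each with $N=O(d^2L)$ steps. An epoch therefore ends within $O(d^3L^3)$ steps.

**Every epoch contains a good round.** The case $D=0$ is trivial, so rescale the features to make $D=1$. Fix $\mu$, and suppose for contradiction that every round of the epoch satisfies

$$R_t(\mu)>\kappa\|\theta_t\|. \tag{7}$$

In particular, no $\theta_t$ is zero. Define

$$h(w)=\mathbb E_{(s,a)\sim\mu}\max_{a'}\langle w,\phi(s,a')-\phi(s,a)\rangle.$$

This function is convex and 1-Lipschitz, with $0\le h(w)\le\|w\|$. Put

$$M=\sqrt{\operatorname{tr}\Sigma},\qquad\Psi=\mathbb Eh(\bar w+A\xi)+\kappa M.$$

Initially $\Psi\le2\sqrt d$. We show that every phase has $\beta>0$ and does not increase $\Psi$. Then $M\le2\sqrt d/\kappa$ always holds and the epoch never ends, a contradiction.

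Consider one phase. The loop condition and $L\ge5+\ln d$ give

$$M\kappa^3\le\kappa/64,\qquad\kappa^3\sqrt d\le\sigma/2,\qquad\sigma\le1/4.$$

Apply Lemma B.1 to $g(y)=h(\bar w+Ay)$ with $p=3L$, obtaining $f$, $x$ and $H$.

In a play step, the signed perturbation has density $(1+\chi(\langle v_j,\xi\rangle))\varphi(\xi)$. The expected greedy feature difference is a subgradient of $h$, so it equals $\nabla h$ almost everywhere. Therefore

$$R_t(\mu)=-\big\langle A^{-1}\theta_t,\ \mathbb E\big[\nabla g(\xi)\,(1+\chi(\langle v_j,\xi\rangle))\big]\big\rangle.$$

Without clipping, the expectation would equal $x+Hv_j$. With $Z=\langle v_j,\xi\rangle$, clipping changes it by at most

$$M\,\mathbb E\big[|Z|\mathbf 1\{|Z|>1\}\big]\le Me^{-1/(2\sigma^2)}=M\kappa^3.$$

Thus (7) implies $\langle e_j,x+Hv_j\rangle\le-\kappa\|Ae_j\|+\kappa/64$.

Let $H^+=H+\kappa I+\kappa A^\top A/M$, so that $\|(x,H^+)\|\le2M$. Since $\Sigma\succeq I$, we have $\|Ae_j\|\ge1$. Hence $\langle e_j,(H^+-H)v_j\rangle\le2\kappa\sigma\|Ae_j\|$, and every play step satisfies

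$$\langle z_j,(x,H^+)\rangle\le-\kappa/4. \tag{8}$$

Pairing $\sum_j\alpha_jz_j$ with $(0,I)$ gives $-\kappa^3\sqrt d\le(1-2\beta)\sigma$, so $\beta\le3/4$. Pairing it with $(x,H^+)$ and using (8) gives

$$\frac1\sigma\sum_{\text{boundary }j}\alpha_j\langle v_j,x+H^+v_j\rangle\le2M\kappa^3-(1-\beta)\frac\kappa4<0.$$

Hence $\beta>0$ and

$$\langle x,\bar v\rangle+\langle C,H+\kappa I\rangle\le-\frac\kappa M\langle C,A^\top A\rangle. \tag{9}$$

After the update, the first term of $\Psi$ equals $\mathbb Ef(Y)$, where $Y\sim\mathcal N(\bar v/6,C/36)$. Since $\bar v\bar v^\top\preceq C$ and $\operatorname{tr}C=\sigma^2=1/(2p)$, we have

$$\mathbb E[YY^\top]\preceq C/18,\qquad\mathbb Ee^{p\|Y\|^2}\le e^{1/36}(1-\tfrac1{18})^{-1/2}\le1.1.$$

For $S=H+\kappa I\succeq H+e^{-p}MI$, the Gaussian fourth-moment bound gives $\mathbb E(Y^\top SY)^2\le3(\mathbb E\,Y^\top SY)^2$. Lemma B.1, Cauchy–Schwarz and (9) now yield

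$$\mathbb Ef(Y)-f(0)\le\frac{\langle x,\bar v\rangle}6+\frac{e\sqrt{3.3}}{36}\langle C,S\rangle\le\frac{\langle x,\bar v\rangle+\langle C,S\rangle}6\le-\frac\kappa{6M}\langle C,A^\top A\rangle.$$

The second term, $\kappa M$, increases by at most $\frac\kappa{72M}\langle C,A^\top A\rangle$. So $\Psi$ does not increase, as required.

Thus, for every $\mu$, the epoch contains a round with $R_t(\mu)\le e^{-L}BD$. Summing the epoch lengths up to the first $L\ge\ln(1/\kappa_0)$ proves the theorem. ∎

### B.3 Proof of Corollary 5.2

**(a)** Use the states and features of Appendix A.3. Let every action lead to one additional absorbing state with zero features and zero rewards. Set $r=0$.

For each signed group or attribute coordinate vector $\theta$, introduce the constraint reward $(1+\langle\theta,\phi\rangle)/2$. Its threshold is $(1+\langle\theta,x(p^*)\rangle)/2$, which does not depend on the run. For each tag $j$, introduce a constraint with threshold $1/2$. Its reward is $(1-\phi_{2k+j})/2$ if $j\in J$, and $1$ otherwise.

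These are $5k$ constraints, and $p^*$ satisfies all of them. Every action-value function equals its one-step reward, which is exactly linear with a parameter of norm at most 1.

Run a deterministic algorithm against the adversary, translating each answer into the corresponding constraint and critic. Treat the algorithm's output as one further round. This also covers mixtures, since only the first action matters.

If there are at most $mT_0$ rounds in total, take $\rho$ and $J$ from Appendix A.3. Every reported constraint is then violated by at least $d^{-129}/2>\varepsilon$. So all the feedback is valid for this CMDP, and the output violates (1).

**(b)** Apply Theorem 4.2 with $\kappa_0=\min\{1/2,\,(1-\gamma)\varepsilon/(4BD)\}$, and then Theorem 3.1.

**(c)** Take $\varepsilon_s=(1-\gamma)\varepsilon/(16\sqrt d)$, and truncate the rollouts so that their bias is at most $\varepsilon_s/2$. Use fresh rollouts in each round. By Hoeffding's inequality and a union bound, the stated number makes all estimates $\varepsilon_s$-accurate with probability $1-\delta$. On this event, the feedback is valid and (3) gives $\tilde\varepsilon\le(1-\gamma)\varepsilon/8$. Part (b) applies with $BD\le2\sqrt d/(1-\gamma)$. ∎
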